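# AN INTEGRAL TEST ON THE ACTIVATION TAIL DECIDES GLOBAL CONVERGENCE ON ORTHONORMAL DATA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Gaussian activation tails can shape a training trajectory that misclassifies some examples forever. We ask when the tails end such a trajectory instead. For orthonormal inputs and symmetric log-concave smoothings $\phi$ of ReLU with a regular tail, we give an exact answer. At every width $m\ge2$, logistic gradient flow on both layers converges to zero loss from almost every initialization if and only if

$$\int_{-\infty}\frac{\phi(z)}{\phi'(z)\log(1/\phi(z))}\,dz=\infty .$$

Softplus passes this test, so two softplus neurons fit any number of orthonormal examples, with no condition on the initial scale, readout signs or activation pattern. Gaussian-smoothed ReLU fails it and has an open bad basin at every width. Among tails $\exp(-|z|\log^\gamma|z|)$, the threshold is $\gamma=1/2$. When the integral diverges, we also classify all exceptional trajectories. They converge either to a strict saddle or, after rescaling, to an explicit profile in which all neurons agree.

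## 1 QUESTION AND CONTRIBUTION

The paper [1] constructs an open set of positive-risk trajectories for Gaussian-smoothed ReLU. Their limiting profile is selected by the activation tails on the missed examples, and it violates the neuronwise balance invariant of ReLU. In a ReLU network, that invariant is what prevents a large readout from changing sign. This suggests a question: can the tails that shape a failing trajectory also free it, and how heavy must they be?

We answer this question for orthonormal inputs. The tails on missed examples subtract a common, growing amount from every squared readout. This penalizes smaller neurons more than larger ones and drives them apart. A single integral of the activation measures the total effect. If the integral is finite, the neurons can remain comparable forever, and failure is stable. If it diverges, failure requires the neurons to synchronize, and we prove that this happens only on a null set.

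**Relation to previous work.** For ReLU and square loss, convergence on orthogonal inputs is known from small initialization [2; 3]. The closest positive result is due to Dana, Pillaud-Vivien and Bach [4]. They allow weakly correlated inputs and any initial scale, and prove convergence with high probability at width of order $\log n$. They require $|a_j|\ge\|w_j\|$ initially, which fixes the readout signs, and use an active neuron of the correct sign for each example. Other guarantees freeze the readouts and assume a leaky activation [5] or large width [6]. The mean-field theorems in [7; 8] assume a sufficiently spread initial law and convergence of the flow. The non-homogeneous implicit-bias theorem in [9] starts after the data have been separated. Our theorem holds at the smallest possible width, covers almost every start, and identifies exactly which admissible activations have this property.

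Several tools are borrowed. The conservation law (4) is a form of the elementwise-activation invariant of Zhao et al. [10], which extends ReLU balance [11]. The clock $\log\log t$ is used in [1]. Finite saddles are handled by [12]. Instability under the splitting of duplicate neurons is classical at finite critical points [13], and so is the method of invariant cones. Here the instability occurs at infinity, and its rate can tend to zero even in the clock $\log\log t$.

## 2 MODEL AND RESULT

Let $x_1,\dots,x_n\in\mathbb R^d$ be orthonormal, with labels $y_i\in\{-1,1\}$ and probabilities $p_i>0$ summing to one. Both $P=\{i:y_i=1\}$ and $N=\{i:y_i=-1\}$ are assumed nonempty. With the normalization of [1], the network, loss and flow are

$$f_\Theta(x)=\frac1m\sum_{j=1}^m a_j\phi(w_j^\top x),\qquad L(\Theta)=\sum_i2p_i\log\bigl(1+e^{-y_if_\Theta(x_i)}\bigr),\qquad \dot\Theta=-m\nabla L.\tag{1}$$

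All $a_j$ and $w_j$ are trained. We call $\phi$ *admissible* if it satisfies two conditions.

- **(A1)** $\phi\in C^2(\mathbb R)$ is convex, $\phi'>0$, $\phi(-\infty)=0$, and $\phi(z)-\phi(-z)=z$.
- **(A2)** The ratio $r=\phi/\phi'$ is nondecreasing, and $r(-s)=s^{-\beta+o(1)}$ as $s\to\infty$ for some $\beta\in[0,\infty)$.

Condition (A1) makes $\phi$ the convolution of ReLU with the even density $\phi''$. Monotonicity of $r$ means that $\phi$ is log-concave, which holds whenever this density is log-concave. Put $r_0=r(-\infty)$ and

$$I(\phi)=\int_{-\infty}^{\phi^{-1}(1/2)}\frac{\phi(z)}{\phi'(z)\log(1/\phi(z))}\,dz,\qquad L_{\rm bad}=2\log2\sum_{i\in N}p_i.\tag{2}$$

**Theorem 1 (Tail test).** *Let $\phi$ be admissible.*

*(a) If $I(\phi)=\infty$, then for every $m\ge2$ and Lebesgue-almost every initialization, $L(\Theta(t))\to0$.*

*(b) If $I(\phi)<\infty$, there is a nonempty open set $U\subset\mathbb R^{1+d}$, independent of $m$, such that every flow starting in $U^m$ misclassifies exactly $N$ at all times and satisfies $L(\Theta(t))\to L_{\rm bad}$.*

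Width two is optimal, because a single neuron has the same sign on all inputs. Capacity plays no role in (b). The two neurons $\pm s(1,\sum_iy_ix_i)$, with all other readouts zero, give every example margin $s^2/m$.

For the following densities $\phi''\propto e^{-V}$, l'Hôpital's rule gives $r(-s)\sim1/V'(s)$ and $\log(1/\phi(-s))\sim V(s)$. The test becomes $\int^\infty ds/(VV')=\infty$.

| Smoothing density | Zero loss from almost every start |
|---|---|
| Logistic (softplus) | yes |
| Laplace | yes |
| $\exp(-\lvert s\rvert\log^\gamma(e+\lvert s\rvert))$, $\gamma\ge0$ | exactly when $\gamma\le1/2$ |
| $\exp(-\lvert s\rvert^\alpha)$, $\alpha>1$, including Gaussian | no |

The test is unchanged by $\phi\mapsto\tau\phi(\cdot/\tau)$. Both outcomes therefore occur arbitrarily close to ReLU in the uniform norm. Drawing neurons from a density on $U$ gives the following contrast.

**Corollary 1 (One initialization law, opposite outcomes).** *There is a probability density on $\mathbb R^{1+d}$ such that, at every width $m\ge2$ and with neurons drawn independently from it, the softplus flow converges to zero loss almost surely, while the Gaussian-smoothed flow almost surely misclassifies $N$ forever.*

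The null set in Theorem 1(a) has a complete description.

**Theorem 2 (All trajectories under a divergent integral).** *Let $\phi$ be admissible with $I(\phi)=\infty$. Every trajectory does exactly one of the following.*

1. *Its loss tends to zero.*
2. *It converges to a critical point at which all readouts vanish and the Hessian has a negative eigenvalue.*
3. *Up to the symmetry $(y,a)\mapsto(-y,-a)$, it eventually misclassifies exactly $N$, its loss tends to $L_{\rm bad}$, and for every $j$ and every $k\in P$,*
$$\frac{a_j}{\sqrt{\log t}}\to A,\qquad \frac{w_j^\top x_k}{\sqrt{\log t}}\to\frac1A,\qquad\text{where }A>0,\quad A^4+2|N|r_0^2A^2=|P|.$$

The third case occurs at every width. Start from identical neurons with positive readouts and $L<2\log2$. The neurons stay identical, which excludes case 1, and the loss bound excludes case 2. For softplus, $r_0=1$, so the tail enters the leading profile as it does in [1]. However, this profile attracts only a null set when $m\ge2$.

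## 3 WHY THIS INTEGRAL APPEARS

Write $z_{ij}=w_j^\top x_i$ for the preactivations, $q_i=y_if_\Theta(x_i)$ for the margins, and $\ell_i=2p_i/(1+e^{q_i})$ for the residuals. Define

$$\zeta(z)=z-\int_z^\infty\Bigl(\frac1{\phi'(s)}-1\Bigr)ds,\qquad u_{ij}=\zeta(z_{ij}),\qquad g=\phi\circ\zeta^{-1},\qquad G(u)=\int_0^ug .$$

By orthonormality, $\dot z_{ij}=y_i\ell_ia_j\phi'(z_{ij})$. The flow is therefore exactly

$$\dot u_{ij}=y_i\ell_ia_j,\qquad \dot a_j=\sum_iy_i\ell_i\,g(u_{ij}),\tag{3}$$

and each neuron conserves

$$Q_j=a_j^2-2\sum_iG(u_{ij}).\tag{4}$$

The tail is described by $h(v)=g(-v)$ and $H(v)=\int_0^vh=-G(-v)$.

The following informal calculation is made rigorous in Appendices C and D. Suppose that all readouts stay positive, so that $N$ is missed. For $i\in N$, the coordinate $-u_{ij}$ then grows like $t$, up to logarithms. Let $b_j$ be the size of neuron $j$ on the positive class. Equations (3) and (4) give

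$$a_j^2\approx b_j^2-2|N|H(t),\qquad \frac{d}{dt}\log b_j\approx\lambda\sqrt{1-\frac{2|N|H(t)}{b_j^2}},$$

where $\lambda\asymp1/(t\log t)$ is common to all neurons and $b_j^2\asymp\log t$. A small gap between $\log b_j$ and $\log b_{j'}$ is amplified at a rate of order $H(t)/(t\log^2t)$. This rate has infinite integral exactly when $I(\phi)=\infty$.

## 4 HOW THE ALMOST-EVERYWHERE ARGUMENT WORKS

An arbitrary trajectory need not start in the regime just described, and its readouts may change sign. The proof has four steps.

First, every margin tends either to $0$ or to $+\infty$. If the margins tending to zero carry both labels, the trajectory converges to a strict saddle (Appendix B).

Second, if they carry one label, all readouts eventually have the opposite sign and size at least $(\log t)^{2/5}$. A smaller readout could recover only by making the learned margins grow too quickly (Appendix C).

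Third, divergence of $I(\phi)$ forces the relative gaps between neurons to be $O((\log t)^{-9/10})$ (Appendix D). An arbitrarily weak divergence thus yields a definite rate of synchronization.

Fourth, this rate is fast enough for a cone estimate. It shows that the synchronized states form a countable union of sets, each meeting every line in a fixed direction at most once (Appendix E).

Appendix F proves the converse by controlling the smallest ratio between corresponding coordinates of two neurons.

## 5 SCOPE AND LIMITATIONS

**The eight-point profile.** The behaviour found in [1] cannot occur when $\beta<1$, which includes softplus. On any finite data set, suppose that $\|\Theta\|=O(\sqrt{\log t})$, that a nonempty set of negatively labelled examples has margins tending to zero, and that all other margins exceed $c\log t$. Since $\log(1/\phi(-s))\le s^{1+\beta+o(1)}$, every activation is at least $t^{-o(1)}$. The learned residuals are $O(t^{-c})$. Hence $\dot a_j\le-t^{-o(1)}$, contradicting the norm bound. This does not exclude other bad basins on that task.

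**What the test does and does not decide.** Theorems 1 and 2 use exact orthonormality and concern bias-free gradient flow. They do not cover tails heavier than exponential or nonmonotone activations such as GELU. They also give no useful convergence time. By (4), a positive readout can reach zero only after $2\sum_{i\in N}H(-u_{ij})$ has grown by at least the square of its initial value, and $H$ grows at most logarithmically.

## REPRODUCIBILITY STATEMENT

All results are analytical, and the appendices contain the proofs. Apart from textbook facts, the only external result used is the theorem from [12] stated in Appendix E.

## A THE TAIL IN THE NEW COORDINATES

Components of $w_j$ orthogonal to the inputs do not move, so we identify $\Theta$ with $(a,z)$. We start the clock at $t=3$ and write $\rho=\log t$. Positive constants $c,C$ may change from line to line. In Appendices B–D they may depend on the trajectory.

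**Lemma 1 (Tail estimates).** *Let $\phi$ be admissible.*

*(a) The function $g$ is a convex increasing bijection from $\mathbb R$ to $(0,\infty)$, and $g'(\zeta(z))=\phi'(z)^2<1$. For $u\ge0$, $|g(u)-u|+|g'(u)-1|\le Ce^{-cu}$. For all $z$, $r(z)\le C(1+\zeta(z)^+)$.*

*(b) As $v\to\infty$, we have $vh(v)\to r_0^2$, $\ vh(v)\ge(\log v)^{-2\beta-o(1)}$, and $g'(-v)\le Cv^{-2}$.*

*(c) The integrals $I(\phi)$, $\int_3^\infty h(v)\,dv/\log v$ and $\int_3^\infty H(t)\,dt/(t\log^2t)$ diverge together. Divergence implies $\beta=0$.*

*Proof.* For $s\ge0$, monotonicity of $r$ gives $\phi(-s)\le\phi(0)e^{-s/r(0)}$, and convexity gives $\phi'(-s)\le\phi(1-s)$. Also $\phi(s)-s=\phi(-s)$ and $1-\phi'(s)=\phi'(-s)$. Thus $\zeta$ is well defined, $\zeta'=1/\phi'>1$, and $\zeta(s)=s+O(e^{-cs})$. Together with $r\le2\phi$ on $[0,\infty)$, this proves (a).

For $z<0$ put $v=-\zeta(z)$, so that $h(v)=\phi(z)$. Since $1/\phi'=r^2\phi'/\phi^2$,

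$$vh(v)=|\zeta(0)|\,\phi(z)+\int_z^0r(s)^2\,\frac{\phi(z)\phi'(s)}{\phi(s)^2}\,ds .$$

The measure multiplying $r^2$ has mass $1-\phi(z)/\phi(0)\to1$, and its mass on any bounded set tends to zero. Hence $vh(v)\to r_0^2$, and eventually $vh(v)\ge r(z)^2/2$. Because $|z|\le C\log(1/\phi(z))$, (A2) gives $r(z)\ge(\log(1/\phi(z)))^{-\beta-o(1)}$. It follows that $\log v\sim\log(1/\phi(z))$, which gives the lower bound in (b). Convexity gives $g'(-v)\le2h(v/2)/v\le Cv^{-2}$.

The substitution $v=-\zeta(z)$ compares the first two integrals in (c). Tonelli's theorem compares the last two. If $\beta>0$, the integrand of $I(\phi)$ is $O(|z|^{-1-\beta/2})$. □

## B LIMITS OF ARBITRARY TRAJECTORIES

This appendix applies to every admissible activation. Since $\dot L=-\|\dot\Theta\|^2/m$, Cauchy–Schwarz gives $\|\Theta(t)\|\le C\sqrt t$. In particular, the flow exists for all forward times.

**Lemma 2 (Growth).** *We have $|a_j|+u_{ij}^+\le C\sqrt\rho$ and $|u_{ij}|\le Ct\sqrt\rho$.*

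*Proof.* Equation (3) gives $|u_{ij}|\le Ct^{3/2}$. By Lemma 1 and (4),

$$a_j^2=\sum_i(u_{ij}^+)^2+O(\rho).\tag{5}$$

Suppose $y_ia_j(t)\le0$. Let $s$ be the last zero of $a_j$ in $[3,t]$, or $s=3$ if there is none. Then $u_{ij}$ is nonincreasing on $[s,t]$, so (5) at time $s$ gives $u_{ij}(t)\le C\sqrt\rho$.

Let $Z=\max_{i,j}u_{ij}^+$, attained at $(i,j)$, and suppose $Z\ge C_1\sqrt\rho$ with $C_1$ large. Then $y_ia_j>0$. By (5), $|a_j|\ge Z/2$ and all readouts are $O(Z)$. The preceding paragraph bounds the terms of $q_i$ with the wrong sign, so

$$mq_i\ge cZ^2-CZ\sqrt\rho\ge cZ^2/2 .$$

Hence $\dot u_{ij}\le CZe^{-cZ^2}\le Ct^{-2}$ when $C_1$ is large. Integration gives $Z\le C_1\sqrt\rho+C$. The remaining bounds follow from (5) and (3). □

**Lemma 3 (Margins).** *There is a set $M$ of examples such that $q_i\to0$ for $i\in M$, while $q_k\ge\rho-C\log\rho$ for $k\notin M$ and large $t$. Moreover,*

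$$\ell_i|q_i|\le C\sqrt\rho\,\|\dot\Theta\|,\qquad\int_t^\infty\|\dot\Theta\|^2\le C\rho/t.\tag{6}$$

*Proof.* The identity $m\ell_iq_i=\sum_jr(z_{ij})\dot z_{ij}$ and Lemmas 1 and 2 give the first bound.

For every real $q$, the distance from $\log(1+e^{-q})$ to $\{0,\log2\}$ is at most $C|q|/(1+e^q)$. Therefore

$$\operatorname{dist}(L,\mathcal V)\le C\sqrt\rho\,\|\dot\Theta\|,\qquad \mathcal V=\Bigl\{2\log2\sum_{i\in S}p_i:\ S\subset\{1,\dots,n\}\Bigr\}.$$

Since $\|\dot\Theta\|^2$ is integrable and $1/\rho$ is not, the limit $L_\infty$ belongs to the finite set $\mathcal V$. Eventually the distance equals $E=L-L_\infty$. Then $\dot E\le-cE^2/\rho$, so $E\le C\rho/t$. This is the second bound.

Put $\chi(q)=\int_0^q|s|(1+e^s)^{-1}ds$. Lemma 2 gives $|\dot q_i|\le C\sqrt\rho\,\|\dot\Theta\|$, so $|\frac d{dt}\chi(q_i)|\le C\rho\|\dot\Theta\|^2$. Summing (6) over dyadic intervals shows that $\chi(q_i)$ converges, with error $O(\rho^2/t)$. Thus $q_i$ has a limit in $(-\infty,+\infty]$.

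A finite nonzero limit would force $\|\dot\Theta\|^2\ge c/\rho$, which is impossible. If the limit is $+\infty$, then $ce^{-q_i}\le\chi(\infty)-\chi(q_i)\le C\rho^2/t$. □

If $M$ is empty, then $L\to0$.

**Lemma 4 (Missing both labels).** *If $M$ meets both $P$ and $N$, then $\Theta$ converges to a critical point with $a=0$ whose Hessian has a negative eigenvalue.*

*Proof.* Let $s_j(t)=\int_3^ta_j$. By (3),

$$\frac d{dt}(y_iu_{ij}-p_is_j)=(\ell_i-p_i)a_j,\qquad|\ell_i-p_i|\le C|q_i|.\tag{7}$$

For $i\in M$, the residual $\ell_i$ is bounded below, so this derivative is $O(\rho\|\dot\Theta\|)$. Dyadic summation of (6) gives $\int_3^t\|\dot\Theta\|\le C\rho^{3/2}$. Hence $y_iu_{ij}-p_is_j=O(\rho^{5/2})$.

Apply $u_{ij}\le C\sqrt\rho$ to one member of $M$ with each label. This gives $|s_j|\le C\rho^{5/2}$, and so $|u_{ij}|\le C\rho^{5/2}$ for $i\in M$. By Lemma 1,

$$\phi'(z_{ij})=g(u_{ij})/r(z_{ij})\ge c(1+|u_{ij}|)^{-2}\ge c\rho^{-5}.$$

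The equation for $\dot z_{ij}$ now gives $\|a\|\le C\rho^5\|\dot\Theta\|$. Consequently

$$\|a(t)\|^2\le\int_t^\infty\bigl(\|a\|^2+\|\dot a\|^2\bigr)\le Ct^{-1/2}.$$

For every example, $|q_i|\le C\sqrt\rho\,\|a\|$. The derivative in (7) is therefore integrable for every $i$, and $y_iu_{ij}-p_is_j$ has a limit $c_{ij}$. Thus

$$\dot a_j=F_j(s_j)+o(1),\qquad F_j(s)=\sum_iy_ip_i\,g\bigl(y_i(p_is+c_{ij})\bigr).$$

Because both labels occur, $F_j$ is a Lipschitz increasing bijection of $\mathbb R$. Integrating over $[t,t+1]$ and using $\dot s_j=a_j\to0$ gives $F_j(s_j(t))\to0$. Hence $s_j$ converges, and so does $\Theta$.

The limit is a critical point with $a=0$. There $\partial^2_{z_{ij}}L=0$ and $\partial_{a_j}\partial_{z_{ij}}L=-y_ip_i\phi'(z_{ij})/m\ne0$, so the Hessian is indefinite. □

## C MISSING ONE LABEL FORCES LARGE READOUTS

By the symmetry $(y,a)\mapsto(-y,-a)$, it remains to treat $\emptyset\ne M\subset N$. In Appendices C and D we assume this, together with $I(\phi)=\infty$. All estimates are for large $t$.

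Put $K(t)=2|N|H(t)$. Since $\beta=0$, Lemma 1 gives

$$\rho^{-o(1)}\le dK/d\rho\le C.\tag{8}$$

For $k\notin M$, we have $\frac d{dt}\sum_jG(u_{kj})=m\ell_kq_k$, with $q_k\ge\rho/2$ and $|G(u_{kj})|\le C\rho$. Therefore

$$\int_t^{t^2}\ell_k\le C,\qquad\int_3^t\ell_k\le C\log\rho.\tag{9}$$

We write $\dot a_j=\sum_{k\in P}\ell_kg(u_{kj})-d_j$, where $d_j=\sum_{i\in N}\ell_ig(u_{ij})>0$. In particular,

$$\dot a_j\le C\sqrt\rho\sum_{k\in P}\ell_k.\tag{10}$$

**Lemma 5 (Readout lower bound).** *We have $M=N$, and eventually $a_j\ge\rho^{2/5}$ for every $j$.*

*Proof.* **The whole class is missed.** Suppose some $k\in N$ lies outside $M$. Then $f_\Theta(x_k)\le-\rho/2$, so at every late time some readout is at most $-c\sqrt\rho$.

Fix a large $t$ and freeze $\rho=\log t$. The interval $[t,t^2]$ contains $\lfloor\rho/\log\rho\rfloor$ nonoverlapping intervals $[s,\rho s]$. By (9), one of them has $\int\sum_P\ell_k=o(1)$. By (10), some $a_j$ stays below $-c\sqrt\rho/2$ throughout it. For $i\in M$, (3) and Lemma 2 then give

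$$u_{ij}(\rho s)\ge-Cs\sqrt\rho+c(\rho-1)s\sqrt\rho .$$

This contradicts $u_{ij}\le C\sqrt\rho$. Hence $M=N$.

**All neurons have the same tail term.** We claim that

$$a_j^2=2\sum_{k\in P}G(u_{kj})-K(t)+O(\sqrt\rho).\tag{11}$$

Fix $i\in N$. Lemma 2 and (9) give $\int_t^{2t}d_j\le C\sqrt\rho$. So at some $s\in[t,2t]$, the number $v=-u_{ij}(s)$ satisfies $h(v)\le C\sqrt\rho/t$. Since $h(v)\ge1/(v\log v)$ for large $v$, we obtain $ct\rho^{-3/2}\le v\le Ct\sqrt\rho$. Thus $H(v)=H(t)+O(\log\rho)$.

For $z<0$, $\log(\phi(0)/\phi(z))\le|z|/r(z)=|z|^{1+o(1)}$. Hence $z_{ij}(s)\le-\rho^{2/3}$. By (6), $z_{ij}$ varies by at most $C\sqrt\rho$ on $[t,2t]$, so it stays negative there. On that half-line, $(G\circ\zeta)'=r\le r(0)$. It follows that $G(u_{ij}(t))=-H(t)+O(\sqrt\rho)$, and (4) proves (11).

While $a_j<0$, each $G(u_{kj})$ with $k\in P$ decreases, and $K$ increases. Compare (11) with its value at the preceding zero of $a_j$, or at a fixed late time if no zero has occurred since then. This gives

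$$a_j\ge-C\rho^{1/4}.\tag{12}$$

**A window separating small and large readouts.** Suppose that $\min_ja_j(t_1)\le\rho^{2/5}$ at a sufficiently late time $t_1$, and freeze $\rho=\log t_1$. Put $\varepsilon=\rho^{-1/(40m)}$.

Divide $(\rho^{2/5},\rho^{9/20})$ into $m$ open intervals whose endpoints have ratio $\varepsilon^{-2}$. One of them, say $(\varepsilon B,B/\varepsilon)$, contains no $a_j(t_1)$. Call neuron $j$ *small* if $a_j(t_1)\le\varepsilon B$ and *large* otherwise. At least one neuron is small, and

$$\varepsilon B\ge\rho^{2/5},\qquad B\le\varepsilon\sqrt\rho .$$

Let $\log t_2=\rho+B^2\le2\rho$. By (8), $\varepsilon B^2\le K(t_2)-K(t_1)\le CB^2$.

While a large readout stays positive in $[t_1,t_2]$, (11) gives $a_j(t)^2\ge a_j(t_1)^2-CB^2$. It therefore stays positive throughout. Using (12) for the small neurons, we obtain

$$a_j(t)-a_j(t_1)\ge-C\varepsilon B\qquad\text{for all $j$ and }t\in[t_1,t_2].\tag{13}$$

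**The learned examples exert little force in this window.** Fix $k\in P$ and put $\Lambda(t)=\int_{t_1}^t\ell_k$. We have

$$m[q_k(t)-q_k(t_1)]=\sum_j[a_j(t)-a_j(t_1)]\,g(u_{kj}(t))+\sum_ja_j(t_1)\,[g(u_{kj}(t))-g(u_{kj}(t_1))].$$

By (13), the first sum is at least $-C\varepsilon B\sqrt\rho$.

Since $q_k(t_1)\ge\rho/2$, some neuron has both $a_j(t_1)\ge c\sqrt\rho$ and $u_{kj}(t_1)\ge c\sqrt\rho$. By (3) and (13), it contributes at least $c\rho\Lambda$ to the second sum. Other large neurons contribute nonnegative amounts. Each small neuron contributes $O(\varepsilon B\sqrt\rho\,\Lambda)=o(\rho)\Lambda$. Hence

$$c\rho\Lambda(t)\le q_k(t)-q_k(t_1)+C\varepsilon B\sqrt\rho.\tag{14}$$

Let $t_*$ be the last time in $[t_1,t_2]$ at which $\ell_k\ge1/(t\rho^2)$, or $t_*=t_1$ if there is none. By this choice and Lemma 3,

$$q_k(t_*)-q_k(t_1)\le B^2+C\log\rho\le C\varepsilon B\sqrt\rho .$$

After $t_*$, the integral $\Lambda$ grows by at most $B^2/\rho^2$. Thus (14) gives $\Lambda(t_2)\le C\varepsilon B/\sqrt\rho$.

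By (10), a small neuron now satisfies $a_j\le C\varepsilon B$ throughout the window. Since $\frac d{dt}G(u_{kj})=\ell_ka_jg(u_{kj})$, each of its terms $G(u_{kj})$, $k\in P$, grows by at most $C\varepsilon^2B^2$. Comparing (11) at the two endpoints yields

$$0\le a_j(t_2)^2\le C\varepsilon^2B^2-\varepsilon B^2+C\sqrt\rho<0,$$

because $\sqrt\rho\le\varepsilon^2B^2$ and $\varepsilon\to0$. This contradiction proves the lemma. □

## D SYNCHRONIZATION AND THE PROFILE

From now on, $u_j=(u_{kj})_{k\in P}$ and $\ell=(\ell_k)_{k\in P}$ are vectors in $\mathbb R^P$. Put

$$\mathbf e=|P|^{-1/2}(1,\dots,1),\qquad b_j=\mathbf e\cdot u_j,\qquad u_j^\perp=u_j-b_j\mathbf e,\qquad\lambda=\mathbf e\cdot\ell .$$

Then $\dot b_j=\lambda a_j$ exactly.

**Lemma 6 (Synchronization).** *For large $t$, all $j,j'$, all $k,k'\in P$ and all $i\in N$,*

$$\begin{gathered}a_j\asymp\sqrt\rho,\qquad b_j\asymp\sqrt\rho,\qquad-u_{ij}\asymp t\sqrt\rho,\qquad\ell_k\asymp\frac1{t\rho},\qquad\|u_j^\perp\|\le C\rho^{1/10},\\ |a_j-a_{j'}|+|b_j-b_{j'}|+|\ell_k/\ell_{k'}-1|\le C\rho^{-2/5}.\end{gathered}\tag{15}$$

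*Proof.* **Preliminary bounds.** Fix $k\in P$. Since $q_k\ge\rho/2$, some $j'$ has $u_{kj'}(t)\ge c\sqrt\rho$. From a fixed time until $t$, Lemmas 2 and 5 give $\dot u_{kj}\ge c\rho(t)^{-1/10}\dot u_{kj'}$. Hence $u_{kj}\ge c\rho^{2/5}$ for every $j$. By Lemma 1, both $g(u_{kj})-u_{kj}$ and $g'(u_{kj})-1$ are $O(\rho^{-10})$.

For $k,k'\in P$, let $\Delta_j=u_{kj}-u_{k'j}$. Then

$$\tfrac12\tfrac d{dt}\|\Delta\|^2=(\ell_k-\ell_{k'})\bigl[m(q_k-q_{k'})+o(1)\bigr].$$

The right side is negative when $|q_k-q_{k'}|$ exceeds a fixed constant. It is therefore at most $C(\ell_k+\ell_{k'})$, and (9) gives $\|u_j^\perp\|^2\le C\log\rho$.

For $i\in N$, (3) and Lemma 5 give $ct\le-u_{ij}\le Ct\sqrt\rho$. Equation (4) now sharpens to

$$a_j^2=b_j^2-K+O(\log\rho).\tag{16}$$

Since $K\ge\rho^{1-o(1)}$, it follows that $0<a_j\le b_j$.

For $k\in P$ we have the identities

$$\dot\ell_k=-\frac{\ell_k\dot q_k}{1+e^{-q_k}},\qquad m\dot q_k=\sum_j\bigl[\dot a_jg(u_{kj})+\ell_ka_j^2g'(u_{kj})\bigr].\tag{17}$$

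By (10), $\dot q_k\le C\rho\lambda$. Hence $\dot\lambda\ge-C\rho\lambda^2$, which gives $\lambda\ge c/(t\rho)$.

**Gaps between neurons.** Put $\psi=\log(b_j/b_{j'})$, so that $\dot\psi=\lambda(a_j/b_j-a_{j'}/b_{j'})$. Whenever $\psi\ge\rho^{-9/10}$ at a late time, (16) gives

$$\frac{a_j^2}{b_j^2}-\frac{a_{j'}^2}{b_{j'}^2}=\frac{K(1-e^{-2\psi})+O(\log\rho)}{b_{j'}^2}\ge\frac{K(e^{2\psi}-1)}{2b_j^2}.$$

Consequently

$$\dot\psi\ge c\,\frac{H(t)}{t\log^2t}\,(e^{2\psi}-1).\tag{18}$$

Once $\psi$ reaches the decreasing threshold $\rho^{-9/10}$, it stays above it, and (18) holds forever. This is impossible: $\int_{\psi_0}^\infty d\psi/(e^{2\psi}-1)$ is finite for $\psi_0>0$, whereas the time coefficient has infinite integral by Lemma 1(c).

Thus $|b_j-b_{j'}|\le C\rho^{-2/5}$, and (16) gives $|a_j^2-a_{j'}^2|\le C\rho^{1/10}$. Some readout is at least $c\sqrt\rho$, so all are. The assertions about $a_j$, $b_j$ and $u_{ij}$ follow. In particular, $d_j\le C/(t\sqrt\rho)$.

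**Residuals.** Equation (17) now gives $\dot q_k\ge c\rho\ell_k-C/t$. Hence

$$\frac d{d\rho}\log(t\rho\ell_k)\le C-c\,t\rho\ell_k,$$

so $\ell_k\le C/(t\rho)$. It follows that $|\dot a_j|\le C/(t\sqrt\rho)$ and $|\dot q_k|\le C/t$. Subtracting two instances of (17), and using $\|\Delta\|^2\le C\log\rho$, gives

$$\frac d{dt}\log\frac{\ell_k}{\ell_{k'}}=-\frac{\|a\|^2}m(\ell_k-\ell_{k'})+O(\rho^{-2/5}/t).$$

Let $X=\log(\max_P\ell_k/\min_P\ell_k)$. Since $\max_P\ell_k\ge c/(t\rho)$, we have almost everywhere

$$dX/d\rho\le-c(1-e^{-X})+C\rho^{-2/5}.$$

This implies first $X\to0$ and then $X=O(\rho^{-2/5})$, completing (15). □

*Proof of Theorem 2.* If $M=\emptyset$, case 1 holds. If $M$ contains both labels, Lemma 4 gives case 2. Otherwise, Lemmas 3 and 5 give the error set and loss limit of case 3.

By (15), $q_k\sim\rho$ for $k\in P$. Hence $a_jb_j/\rho\to\sqrt{|P|}$, and $z_{kj}\sim b_j/\sqrt{|P|}$. By (16) and Lemma 1(b), $(b_j^2-a_j^2)/\rho\to2|N|r_0^2$. These two limiting equations have a unique positive solution, which is the stated profile. □

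## E THE EXCEPTIONAL SET IS NULL

Let $m\ge2$. Let $\mathcal S(C_0,T)$ be the set of states at time $T$ whose trajectories satisfy (15) for all $t\ge T$, with upper constant $C_0$ and lower constant $1/C_0$. This set is closed.

**Lemma 7 (Cone estimate).** *For each $C_0$ and all sufficiently large $T$, the set $\mathcal S(C_0,T)$ has measure zero.*

*Proof.* Constants in this proof depend only on $C_0$ and the model. On $\{a_j>0\text{ for all }j\}$, the variables $(Q_j,u_{ij})$ are $C^1$ coordinates. Take two trajectories $\Theta,\widetilde\Theta$ from $\mathcal S(C_0,T)$ with the same values $Q_j$. The symbol $\delta$ denotes the second value minus the first.

Decompose their difference as

$$\delta u_j=\mu+D_j,\qquad\sum_jD_j=0,\qquad D_j=\xi_j\mathbf e+D_j^\perp,\qquad\nu_{ij}=\frac{\delta u_{ij}}{t\rho^{3/4}}\quad(i\in N),$$

where $D_j^\perp\perp\mathbf e$. Put $Y^2=\|D\|^2+\|\nu\|^2$ and $W=\|\mu\|+Y$. Also put

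$$\bar a=\frac{a_1+\tilde a_1}2,\qquad\theta=\frac{b_1+\tilde b_1}{a_1+\tilde a_1}\asymp1 .$$

**Readouts and residuals.** Subtract the two instances of (4). By (15) and Lemma 1, the terms from $P$ give

$$(u_j+\tilde u_j)\cdot\delta u_j+O(\rho^{-10}W)=(b_1+\tilde b_1)\,\mathbf e\cdot\delta u_j+O(\rho^{1/10}W).$$

Each term from $N$ is $O(|\delta u_{ij}|/(t\sqrt\rho))=O(\rho^{1/4}W)$. Division by $a_j+\tilde a_j$ yields

$$\delta a_j=\theta(\mathbf e\cdot\mu+\xi_j)+O(\rho^{-1/4}W).\tag{19}$$

Insert this in the exact product rule $2\delta(ag)=(g+\tilde g)\delta a+(a+\tilde a)\delta g$ and average over $j$. The leading terms in $D$ cancel, leaving

$$(\delta q_k)_{k\in P}=\bar a\,(\mathrm{Id}+\theta^2\mathbf e\mathbf e^\top)\mu+O(\rho^{1/4}W).$$

For $k\in P$,

$$\delta\ell_k=\delta(\log\ell_k)\int_0^1\ell_k^{1-s}\tilde\ell_k^{\,s}\,ds,\qquad\delta(\log\ell_k)=-(1+O(1/t))\,\delta q_k .$$

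By (15), these integrals have order $1/(t\rho)$ and agree across $k$ up to relative error $O(\rho^{-2/5})$. Hence, for a scalar $\omega\asymp1$,

$$t\rho\,\delta\ell=-\omega\sqrt\rho\,(\mathrm{Id}+\theta^2\mathbf e\mathbf e^\top)\mu+O(\rho^{1/4}W).\tag{20}$$

For $i\in N$, the bounds on $h$ and $g'$ in Lemma 1(b) give $|\delta\ell_i|\le C|\delta q_i|\le C\rho^{1/4}W/t$.

**Evolution of the difference.** Use the clock $\sigma=\log\rho$, so that $d/d\sigma=t\rho\,d/dt$. Equation (3) gives exactly

$$\frac d{d\sigma}\delta u_j=t\rho\,\ell\,\delta a_j+\tilde a_j\,t\rho\,\delta\ell .$$

Average over $j$ and use (19) and (20):

$$\frac d{d\sigma}\|\mu\|^2\le-c\rho\|\mu\|^2+C\rho^{3/4}\|\mu\|W\le-\frac c2\rho\|\mu\|^2+C\rho^{1/2}Y^2.\tag{21}$$

Next subtract the average. The coefficient of $t\rho\,\delta\ell$ is then $O(\rho^{-2/5})$, and $t\rho\,\ell=t\rho\lambda\,\mathbf e+O(\rho^{-2/5})$. Thus

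$$\frac{dD_j}{d\sigma}=t\rho\lambda\theta\,\xi_j\mathbf e+O\bigl(\rho^{1/10}\|\mu\|+\rho^{-3/20}Y\bigr),\qquad t\rho\lambda\theta\ge c.\tag{22}$$

For $i\in N$, $|\frac d{dt}\delta u_{ij}|=|\ell_i\delta a_j+\tilde a_j\delta\ell_i|\le CW$. Hence $d\nu/d\sigma=-(\rho+\frac34)\nu+O(\rho^{1/4}W)$, and

$$\frac d{d\sigma}\|\nu\|^2\le C\rho^{-1/2}W^2.\tag{23}$$

**The invariant cone.** Define

$$\Gamma=\|\xi\|^2-\|D^\perp\|^2-\|\nu\|^2-\rho^{-2/3}\|\mu\|^2 .$$

Equations (21)–(23) give

$$\frac{d\Gamma}{d\sigma}\ge c\|\xi\|^2+c\rho^{1/3}\|\mu\|^2-C\rho^{1/10}\|\mu\|Y-C\rho^{-3/20}Y^2 .$$

We have $\rho^{1/10}\|\mu\|Y\le\rho^{-1/15}(\rho^{1/3}\|\mu\|^2+Y^2)$. Moreover, $\Gamma\ge0$ implies $Y^2\le2\|\xi\|^2$. For large $T$, it follows that $d\Gamma/d\sigma\ge0$ whenever $\Gamma\ge0$.

If $\Gamma(T)>0$, then $\|\xi(t)\|^2\ge\Gamma(T)$ forever. But the bound on $b_j-b_{j'}$ in (15), applied to both trajectories, gives $\xi\to0$. Therefore $\Gamma(T)\le0$.

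Consider the direction $\delta u_1=\mathbf e$, $\delta u_2=-\mathbf e$, with all other $(Q,u)$ coordinates unchanged. Every nonzero multiple of it has $\Gamma>0$. So every line in this direction meets $\mathcal S(C_0,T)$ at most once. Fubini's theorem proves the lemma. □

*Proof of Theorem 1(a).* By Lemma 6, a trajectory in case 3 of Theorem 2 lies in $\mathcal S(C_0,T)$, or its label-reversed counterpart, for some integer $C_0$ and all large integers $T$. Finite-time flow maps are $C^1$ diffeomorphisms onto their images. By Lemma 7, the initial points of these trajectories lie in a countable union of null sets.

For case 2 we use [12, Theorem 2]: if a $C^1$ self-map of Euclidean space has everywhere invertible derivative, then the points whose iterates converge to a fixed point with a derivative eigenvalue of modulus greater than one form a null set. The time-one flow map satisfies this hypothesis. At a limit in case 2, its derivative is $\exp(-m\nabla^2L)$, which has an eigenvalue greater than one. Thus almost every trajectory is in case 1. □

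## F AN OPEN BAD BASIN WHEN THE INTEGRAL IS FINITE

*Proof of Theorem 1(b).* Write $v_{ij}=-u_{ij}$ for $i\in N$. By Lemma 1(c),

$$\eta=\int_{v_0/2}^\infty\frac{h(v)}{\log v}\,dv$$

tends to zero as $v_0\to\infty$. We choose $v_0$ large first and then $R$ large. The constants $C$ below do not depend on $m$, $v_0$ or $R$. Let $U$ be the open set of neurons satisfying

$$R<u_{kj}<1.1R\quad(k\in P),\qquad v_0<v_{ij}<2v_0\quad(i\in N),\qquad\|u_j\|<a_j<1.1\|u_j\| .$$

Let $\alpha(t)$ be the minimum of all ratios $a_j/a_{j'}$ and $u_{kj}/u_{kj'}$ with $k\in P$. Initially $\alpha>4/5$. Work on the maximal time interval on which

$$\alpha>1/2,\qquad a_j>\|u_j\|/2\quad\text{for all }j.\tag{24}$$

On this interval, all $u_{kj}$ and $v_{ij}$ increase.

**The readouts remain large.** By (4) and Lemma 1(a),

$$a_j^2-\|u_j\|^2=a_j(3)^2-\|u_j(3)\|^2-2\sum_{i\in N}\bigl[H(v_{ij})-H(v_{ij}(3))\bigr]+O(1).\tag{25}$$

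In particular, $a_j\le2\|u_j\|$. Since $\alpha>1/2$, we have $0<q_k\le9\|u_j\|^2$ for every $j$ and every $k\in P$. Thus $\ell_k\ge p_ke^{-9\|u_j\|^2}$, and for large $R$,

$$\frac d{dt}e^{9\|u_j\|^2}\ge18Rp_ka_j\ge2a_j\ge\dot v_{ij}.$$

Taking $e^{9R^2}\ge2v_0$ gives

$$\log v_{ij}\le9\|u_j\|^2.\tag{26}$$

Each bracket in (25) is at most $\eta\log v_{ij}\le9\eta\|u_j\|^2$. For small $\eta$ and large $R$, this yields $a_j^2\ge\|u_j\|^2/2$.

**The neurons remain comparable.** At almost every time, $\frac d{dt}\log\alpha$ equals the logarithmic derivative of a ratio attaining the minimum. If that ratio is $u_{kj}/u_{kj'}$, the derivative is $\ell_k(a_j/u_{kj}-a_{j'}/u_{kj'})\ge0$.

If it is $a_j/a_{j'}$, then $u_{kj}/a_j\ge u_{kj'}/a_{j'}$ for every $k\in P$. Since $|g(u)-u|\le C$ for $u\ge0$, the derivative is at least

$$-C\sum_{k\in P}\ell_k\Bigl(\frac1{a_j}+\frac1{a_{j'}}\Bigr)-\sum_{i\in N}\frac{\ell_ih(v_{ij})}{a_j}.$$

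We express this bound through neuron 1. Every readout exceeds $a_1/2$. Also $v_{ij}\ge v_{i1}/2$, because this holds initially and $\dot v_{ij}\ge\dot v_{i1}/2$. Using (3), (24) and (26), we obtain in both cases

$$\frac d{dt}\log\alpha\ge-C\sum_{k\in P}\frac{\dot u_{k1}}{u_{k1}^2}-C\sum_{i\in N}\frac{h(v_{i1}/2)\,\dot v_{i1}}{\log v_{i1}}.$$

Integration gives $\log\alpha\ge\log(4/5)-C/R-C\eta$. For our choice of parameters, $\alpha\ge2/3$.

Both inequalities in (24) have been strictly improved, so they hold forever. All readouts remain positive, and exactly $N$ is misclassified at every time. The margins on $P$ are bounded below by a positive constant, and those on $N$ are negative. By Lemma 3, they tend to $+\infty$ and $0$, respectively. Hence $L\to L_{\rm bad}$. □
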